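\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf\large LIMITS TO FIXED-EFFECT ESTIMATION AND TO THE MOVING BLOCK BOOTSTRAP
UNDER CROSS-SECTIONAL DEPENDENCE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a linear fixed-effect model for $n$ independent units and $m$ periods, the moving block bootstrap reproduces the biased distribution of the within-group estimator when $n/m$ has a finite limit. We ask how far this extends to dependent units whose normal equations have variance of order $1/(Nm)$, for some $N\le n$. We consider one regressor, stationary sub-Gaussian data with geometric $\rho$-mixing, and $n$ at most polynomial in $m$. Without further restrictions on the dependence, no estimator has a worst-case error of smaller order than
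$$(Nm)^{-1/2}+N^{-1/3}m^{-2/3}+m^{-3/2}.$$
A new estimator, which takes $N$ as given, attains this bound up to a factor $\log^2 m$ in the last term. Uniform $\sqrt{Nm}$-consistency is therefore possible if and only if $N=O(m)$. When $N/m$ converges and the normal equations satisfy moment and rank conditions, we characterize when the bootstrap is consistent. For every positive limit and every nominal level, the reverse-percentile interval can have asymptotic coverage below two thirds.
\end{abstract}

\section{Introduction}
Removing fixed effects from a panel of $n$ units and $m$ periods leaves an error of order $1/m$ in the estimated slope. When units are independent, this error averages to a constant, the bias studied by \citet{Nickell1981}. The bias can be subtracted, or it can be reproduced by a bootstrap, as in \citet{GK2015} and \citet{GongKim2026}. Both routes can be made to work for $n$ much larger than $m$ \citep{CPY2018,HellerJochmans2026}.

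A scheme that is attractive when units may be dependent is to resample blocks of whole cross-sections, following \citet{Kunsch1989}. \citet{Goncalves2011} justified this scheme when the normal equations converge at the rate $1/\sqrt{Nm}$, with $N$ a power of $n$, and $N/m\to0$. The bias is then negligible. \citet{HJ2025} proved that, with independent units and feedback of unknown form, the same scheme captures the bias when $n/m\to c<\infty$. They also argue informally that this carries over to dependent units, because resampling keeps each cross-section intact and the formula for the bias is unchanged.

In this paper we determine how far one can go in that direction. Our starting point is that, with dependent units, the error from removing the fixed effects need not average to a constant. Its randomness is not controlled by the convergence rate of the normal equations.

Our main result concerns all estimators. We work with one regressor, light tails, geometric mixing over time, and $n$ at most polynomial in $m$. If the rate of the normal equations is all that is assumed about the cross-section, the worst-case error is at least of order
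$$
(Nm)^{-1/2}\ \text{ if } N\le m,\qquad N^{-1/3}m^{-2/3}\ \text{ if } m\le N\le m^{5/2},\qquad m^{-3/2}\ \text{ if } N\ge m^{5/2}.
$$
Given $N$, we construct an estimator that attains this order for $N\le m^{5/2}/\log^6m$ and comes within a factor $\log^2m$ of it otherwise. The estimator learns the errors in the estimated fixed effects from the way the normal equations move over time. The first threshold is the rate condition of \citet{HJ2025}. Once independence is dropped, that condition is necessary for uniform $\sqrt{nm}$-consistency, even if the normal equations converge as fast as under independence. We obtain the rate for every bound on the eigenvalues of the cross-sectional covariance matrices, which shows how much more must be assumed to go further.

We then return to the bootstrap, with $N/m\to c<\infty$ and with moment and rank conditions on the normal equations. We give a necessary and sufficient condition for its consistency. The condition holds when there is no strong common factor, so the informal argument reaches the right conclusion there. It fails in a first-order autoregression with aggregate shocks, for every $c>0$. None of this affects the theorems of \citet{HJ2025}, which assume independence.

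These findings are related to work on degenerate statistics. The failure of the bootstrap for such statistics goes back to \citet{Bretagnolle1983}. \citet{Menzel2021} and \citet{HounyoLin2026} rule out uniformly consistent estimation of sampling distributions under two-way dependence, and \citet{BeiNavjeevan2026} rule out regular estimation of a functional near a point where its gradient vanishes. Our bootstrap counterexample rests on the same mechanism, which here is produced by the fixed effects. Those impossibility results concern the shape of a limit distribution, whereas our main result concerns the attainable rate. Changes of regime in minimax rates are familiar from quadratic functionals \citep{BickelRitov1988}, and we borrow the use of random signs from that literature \citep{IngsterSuslina2003}. To our knowledge, the rate above and the estimator that attains it are new.

Section 2 sets out the model and the lower bound. Section 3 constructs the estimator, Section 4 treats the bootstrap, and Section 5 concludes. The Appendix contains the proofs.

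\section{Linear regression with dependent units}
We observe $(y_{it},x_{it})$ for $1\le i\le n$ and $1\le t\le m$, where $x_{it}$ is scalar and
$$
y_{it}=\alpha_i+x_{it}\beta+\varepsilon_{it},\qquad \E(\varepsilon_{it})=0,\qquad \E(x_{it}\varepsilon_{it})=0 .
$$
The intercepts are unrestricted. Let $z_{it}\coloneqq x_{it}-\E(x_{it})$. We write $y_t,x_t,z_t,\varepsilon_t$ for the cross-sections and use bars for time averages. For $n$-vectors, put $\ip ab\coloneqq a'b/n$ and $\|a\|_n^2\coloneqq\ip aa$. The contribution of period $t$ to the normal equations is $S_t\coloneqq\ip{z_t}{\varepsilon_t}$. The within-group estimator satisfies
\begin{equation}\label{eq:wg}
\hat\beta-\beta=\hat\varSigma^{-1}\big(\bar S-\ip{\bar z}{\bar\varepsilon}\big),\qquad
\hat\varSigma\coloneqq\frac1m\sum_{t=1}^m\|z_t\|_n^2-\|\bar z\|_n^2 .
\end{equation}

We use three assumptions, in which $C_0$ is a fixed and sufficiently large constant. The distribution of the data may change with the sample size. The first assumption concerns tails and serial dependence.

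\begin{assumption}\label{a1}\mbox{}

\noindent(i) $|\E(x_{it})|\le C_0$ and $\E\exp((z_{it}^2+\varepsilon_{it}^2)/C_0)\le2$.

\noindent(ii) The process $\{(x_t,\varepsilon_t)\}$ is stationary. The maximal correlation $\kappa(h)$ between its past up to $t$ and its future from $t+h$ satisfies $\kappa(h)\le C_0e^{-h/C_0}$.

\noindent(iii) $\varSigma\coloneqq\E\|z_t\|_n^2\ge1/C_0$.
\end{assumption}

\noindent These moment and mixing conditions imply those of \citet{HJ2025}, so our lower bound holds under theirs as well. The second assumption replaces independence across units.

\begin{assumption}\label{a2}\mbox{}

\noindent(i) $\E(S_t^2)\le C_0/N$.

\noindent(ii) The eigenvalues of $\var(z_t)$ and $\var(\varepsilon_t)$ are at most $C_0\,n/K$.
\end{assumption}

\noindent Part (i) is our version of the rate condition on the normal equations. It gives $\var(\bar S)=O(1/(Nm))$, so the slope could be estimated at the rate $1/\sqrt{Nm}$ if the unit means were known. Part (ii) is vacuous when $K=1$, which is the leading case. Independent units satisfy both parts with $K=N=n$.

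\begin{assumption}\label{a3}
$m\to\infty$, and the integers $K,N,n$ satisfy $1\le K\le N\le n\le m^{C_0}$.
\end{assumption}

Let $\mathcal P$ be the set of distributions that satisfy the model and Assumptions \ref{a1}--\ref{a2}, and let $\varOmega\coloneqq Nm\,\var(\bar S)$.

\begin{theorem}\label{t1}
Let Assumption \ref{a3} hold and put $K_*\coloneqq\max\{K,\min\{(N/m)^{2/3},m\}\}$. There is an absolute constant $c_0>0$ such that every estimator $\dot\beta$ satisfies
$$
\sup_{\PP\in\mathcal P}\PP\left(|\dot\beta-\beta|\ge c_0\Big(\frac1{\sqrt{Nm}}+\frac1{m\sqrt{K_*}}\Big)\right)\ge\frac14 .
$$
This remains true if $\mathcal P$ is restricted by $\kappa(3)=0$, $\E(\sqrt NS_t)^6\le C_0$, and $\varOmega\ge1/C_0$.
\end{theorem}

\noindent For $K=1$ this is the bound in the Introduction. The last sentence shows that it does not come from persistence or from irregular normal equations.

The intermediate rate comes from an autoregression. Divide the units into $k$ clusters of nearly equal size, and let $l(i)$ be the cluster of unit $i$. Let $\gamma_t$ be independent Bernoulli$(1/2)$ variables and put $d_t\coloneqq\gamma_t(1-\gamma_{t-1})$. For $\mu_l\in\{-\mu,\mu\}$ and $0<\sigma\le1$, set
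\begin{equation}\label{eq:ar}
y_{it}=g_{l(i)t}+\sigma v_{it},\qquad g_{lt}=2d_t(\eta_{lt}+2\mu_l),\qquad x_{it}=y_{i,t-1}.
\end{equation}
The $\eta_{lt}$ are independent standard normal. The $v_{it}$ are standard normal, identical within each of $N$ groups of nearly equal size, and independent across groups and periods; they are idiosyncratic when $N=n$. The arrays $\gamma$, $\eta$, and $v$ are mutually independent.

Because $d_td_{t-1}=0$, cluster shocks never occur in two consecutive periods. As $\E(g_{lt})=\mu_l$, the first autocovariance of $y_{it}$ is $-\mu^2$. The model therefore holds for every unit with
\begin{equation}\label{eq:slope}
\beta=-\frac{\mu^2}{1+\sigma^2+3\mu^2}.
\end{equation}
If the signs of the $\mu_l$ are random, $\mu$ cannot be distinguished from zero until $\mu^2$ is of order $1/(m\sqrt k)$. The shocks then contribute a term of order $\mu^2/k$ to $\E(S_t^2)$, which Assumption \ref{a2} permits when $k^{3/2}\ge N/m$. This gives the exponent $2/3$.

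The floor $m^{-3/2}$ requires a different example. When there are more clusters than periods, a change in the slope can be offset by a change in the fixed effects that leaves the contribution of every period to the normal equations unchanged.

\section{Attaining the bound}
Subtracting a constant from $\hat\beta$ does not attain the bound. In \eqref{eq:ar} with $k=1$, $\mu=0$, and $N/m\to\infty$, the term $m\bar S$ vanishes and $m\ip{\bar z}{\bar\varepsilon}$ converges in law to $\sigma^2+\chi^2_1$. By \eqref{eq:wg}, an error of order $1/m$ remains after any such correction.

Let $\ell\coloneqq\lfloor m/7\rfloor$ and $I_j\coloneqq\{2j\ell+1,\dots,(2j+1)\ell\}$ for $j=0,1,2,3$. A subscript $(j)$ indicates an average over $I_j$. Estimating the two sets of means on separate segments, as in \citet{NeweyRobins2018}, gives
$$
\tilde\beta\coloneqq\frac{\sum_{t\in I_3}\ip{x_t-\bar x_{(1)}}{y_t-\bar y_{(2)}}}{\sum_{t\in I_3}\ip{x_t-\bar x_{(1)}}{x_t-\bar x_{(2)}}}.
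$$
This suffices when $K$ is large. Otherwise we must also estimate the realized errors in the means.

Fix a trial slope $b$. Put $X_t\coloneqq n^{-1/2}(x_t',\,y_t'-bx_t')'$, $\xi_t\coloneqq X_t-\E(X_t)$, and $w_j\coloneqq\bar\xi_{(j)}$. Let $J$ be the matrix that swaps the two halves of a vector in $\mathbb R^{2n}$. Then
\begin{equation}\label{eq:tau}
\tau_t\coloneqq\xi_t'J\xi_t=2S_t+2(\beta-b)\|z_t\|_n^2
\end{equation}
has mean $\theta\coloneqq2(\beta-b)\varSigma$, and it has a small variance when $b$ is near $\beta$. The observable quantity
\begin{equation}\label{eq:R}
R_{jt}\coloneqq(X_t-\bar X_{(j)})'J(X_t-\bar X_{(j)})=\tau_t-2\xi_t'Jw_j+w_j'Jw_j
\end{equation}
is then almost an affine function of $X_t$. Regressing it on $X_t$ reveals $Jw_j$ in the directions in which $X_t$ varies enough.

Let $\hat\varGamma\coloneqq\ell^{-1}\sum_{t\in I_0}(X_t-\bar X_{(0)})(X_t-\bar X_{(0)})'$. For a threshold $\lambda>0$, let $P$ project on the eigenvectors of $\hat\varGamma$ with eigenvalue at least $\lambda$, and let $P^\perp\coloneqq I-P$. With $+$ denoting the Moore--Penrose inverse, the regression gives
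$$
u_j\coloneqq-\frac1{2\ell}(P\hat\varGamma)^+\sum_{t\in I_0}(X_t-\bar X_{(0)})R_{jt},\qquad j=1,2,3,
$$
as an estimator of $PJw_j$. Passing from the $u_j$ to the products $w_i'Jw_j$ requires inverting $PJP$, which may be indefinite and nearly singular. We use the regularized inverse
$$
F\coloneqq DA(I+A^2)^{-1}D,\qquad A\coloneqq DPJPD,\qquad D\coloneqq(P^\perp+P\hat\varGamma/\lambda)^{1/4}.
$$
Our estimator of $\theta$ is
$$
\hat\theta\coloneqq\frac1\ell\sum_{t\in I_3}(X_t-\bar X_{(1)})'J(X_t-\bar X_{(2)})+u_1'Fu_3+u_2'Fu_3-u_1'Fu_2 ,
$$
and the updated slope is $\mathcal U_\lambda(b)\coloneqq b+\hat\theta/(2\hat\varSigma)$.

Two updates are enough. Let
$$K_\circ\coloneqq\max\big\{K,\min\{(N/m)^{2/3},\,m/\log^4m\}\big\}.$$
If $K_\circ=K$, set $\check\beta\coloneqq\tilde\beta$. Otherwise put $\lambda_2\coloneqq1/K_\circ$ and $\lambda_1\coloneqq\max\{\lambda_2,m^{-2/3}\}$. Let $b_1$ be $\hat\beta$ rounded to a multiple of $1/m$, let $b_2$ be $\mathcal U_{\lambda_1}(b_1)$ rounded to a multiple of $\sqrt{\lambda_1}/m$, and set $\check\beta\coloneqq\mathcal U_{\lambda_2}(b_2)$. The rounding is Le Cam's device for treating a preliminary estimate as non-random.

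\begin{theorem}\label{t2}
Let Assumption \ref{a3} hold. Then, uniformly over $\mathcal P$,
$$
\check\beta-\beta=O_P\left(\frac1{\sqrt{Nm}}+\frac1{m\sqrt{K_\circ}}\right).
$$
\end{theorem}

\noindent The two theorems match whenever $N\le m^{5/2}/\log^6m$ or $K\ge m$, and they never differ by more than a factor $\log^2m$. If $N/(mK)\to\infty$ along a subsequence, then $K_*=o(N/m)$ along it. Hence a uniformly $\sqrt{Nm}$-consistent estimator exists if and only if
$$N=O(mK).$$
For $N=n$, this says that the eigenvalue bound $n/K$ must be $O(m)$.

\section{Moving block bootstrap}
Let $m=p\times q$. Draw $p$ blocks of $q$ consecutive cross-sections, independently and uniformly from the $m-q+1$ available blocks. Let $\hat\beta^*$ be the within-group estimator computed from the resulting panel, and let $\PP^*$ denote probability given the data. We call the bootstrap consistent if
$$
\sup_a\big|\PP^*(\sqrt{Nm}(\hat\beta^*-\hat\beta)\le a)-\PP(\sqrt{Nm}(\hat\beta-\beta)\le a)\big|=o_P(1).
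$$

\begin{assumption}\label{a4}
As $m\to\infty$, $N/m\to c\in[0,\infty)$, $\E(\sqrt NS_t)^6=O(1)$, and $\varSigma$ and $\varOmega$ have positive limits. Further, $q\to\infty$ and $q=o(m)$.
\end{assumption}

Define
$$
V\coloneqq\frac{m^2}{n^2}\sum_{i=1}^n\sum_{j=1}^n\big(\cov(\bar z_i,\bar z_j)\,\cov(\bar\varepsilon_i,\bar\varepsilon_j)+\cov(\bar z_i,\bar\varepsilon_j)\,\cov(\bar z_j,\bar\varepsilon_i)\big).
$$
This is the variance that $m\ip{\bar z}{\bar\varepsilon}$ would have if the time averages were jointly normal. The mean of $m\ip{\bar z}{\bar\varepsilon}$ involves no cross-unit moments, but $V$ does.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a4} hold. Then the bootstrap is consistent if and only if $cV\to0$. Under Assumption \ref{a2}(ii), $V=O(1/K)$.
\end{theorem}

\noindent The case $c=0$ corresponds to the result of \citet{Goncalves2011}. For $c>0$, the conclusion of \citet{HJ2025} holds as soon as $K\to\infty$, however slowly. This covers their simulation design with spatially correlated errors and no time effects. When $cV$ does not vanish, the bootstrap on average counts it three times. The same factor appears for two-way clustered means in \citet{Menzel2021}.

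The inflated variance does not make inference conservative. Let $\hat Q_\alpha\coloneqq\inf\{Q:\PP^*(\hat\beta^*-\hat\beta\le Q)\ge\alpha\}$. The reverse-percentile interval with nominal coverage $\alpha$ is $[\hat\beta-\hat Q_\alpha,\infty)$.

\begin{theorem}\label{t4}
Let $N$ divide $n$, and let $N/m\to c\in(0,\infty)$, $q\to\infty$, and $q=o(m)$. Consider \eqref{eq:ar} with $k=1$ and $\mu_1=h/\sqrt m$, for $h\in\{0,1\}$. Assumptions \ref{a1} and \ref{a4} hold, and:

\noindent(i) For every $\alpha\in(0,1)$ there is a $\sigma\in(0,1]$ such that, when $h=1$,
$$\limsup_{m\to\infty}\PP(\hat\beta-\hat Q_\alpha\le\beta)<2/3 .$$

\noindent(ii) For any $\sigma\in(0,1]$, no estimator of the distribution function of $\sqrt{Nm}(\hat\beta-\beta)$ is consistent, in the supremum norm, under both $h=0$ and $h=1$.
\end{theorem}

\noindent The theorem applies with $N=n=m$, and a two-sided interval with the same lower endpoint covers no more often. The condition $N/m\to0$ thus cannot be relaxed to any positive limit unless more is assumed about the cross-section.

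\section{Concluding remarks}
Under our tail and mixing conditions, if only the convergence rate of the normal equations is known, then proportional growth of $N$ and $m$ is a boundary. Below it the moving block bootstrap is consistent. On it the rate $1/\sqrt{Nm}$ is attainable, but the distribution of the within-group estimator cannot be estimated uniformly. Above it no estimator attains that rate uniformly.

The unfavorable designs are special: the products $z_{it}\varepsilon_{it}$ are much less correlated across units than the regressors and errors themselves. A researcher who wishes to exclude them can bound the eigenvalues of the cross-sectional covariance matrices, and our results say by how much.

We have not removed the logarithmic gap at the floor. The estimator $\check\beta$ takes $N$ and $K$ as given and serves to show that the bound is sharp. We have not studied its finite-sample behavior, its adaptation to unknown $N$, or the optimal rate under heavy tails.

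\appendix
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $(K,N,n,m)$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semi-definite order.

\subsection*{Proof of Theorem \ref{t1}}
We use Le Cam's two-hypothesis argument \citep[Chapter 2]{Tsybakov2009}. Suppose that two priors on $\mathcal P$ have slopes that differ by $\delta$, and that the implied distributions of the data are within $1/2$ in total variation. Then any estimator errs by at least $\delta/2$ with probability at least $1/4$ under some distribution in the support of one of the priors. A Kullback--Leibler divergence of at most $1/2$ suffices, as does a $\chi^2$ divergence of at most $1$. Either may be computed from latent variables of which the data are a common function.

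It is enough to treat the two terms of the bound separately. In each design below, the variables are sub-Gaussian with absolute constants, $|\E(x_{it})|\le1$, $\varSigma\ge1/2$, and $\kappa(3)=0$. Assumption \ref{a1} therefore holds.

The groups in \eqref{eq:ar} contain at most $2n/N$ units. By the Cauchy--Schwarz inequality within groups, for any vector $a$ independent of $v_t$,
\begin{equation}\label{eq:v}
\ip a{v_t}\ \text{ is normal given $a$, with mean zero and variance at most }\ 2\|a\|_n^2/N .
\end{equation}
Note also that Assumption \ref{a2}(ii) states that $\ip a{z_t}$ and $\ip a{\varepsilon_t}$ have variance at most $C_0\|a\|_n^2/K$ for non-random $a$.

\paragraph{The first term.}
Let $\alpha_i=0$ and let $\{x_t\}$ and $\{\varepsilon_t\}$ be independent copies of $\{v_t\}$. Assumption \ref{a2} and the sixth-moment bound follow from \eqref{eq:v}, and $\varOmega\ge1$. The Kullback--Leibler divergence between slopes $0$ and $\delta$ is $Nm\delta^2/2$, so we may take $\delta=1/\sqrt{Nm}$. If $N<4m$, the second term of the bound is at most twice the first. From now on we assume that $N\ge4m$.

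\paragraph{The second term when $K_*<m$.}
Here $K_*\ge(N/m)^{2/3}$. Use \eqref{eq:ar} with $\sigma=1$ and $k=\lceil K_*\rceil\le m$. Under the first prior, $\mu=0$. Under the second, $\mu^2=1/(8m\sqrt k)$ and the signs of the $\mu_l$ are independent and uniform. In both cases
\begin{equation}\label{eq:mu}
\mu^2/k\le1/N,\qquad \mu^2\le1/k .
\end{equation}
By \eqref{eq:slope}, the slopes differ by at least $1/(24m\sqrt k)\gtrsim1/(m\sqrt{K_*})$.

We check membership of $\mathcal P$ for fixed signs. Let $\tilde g_t$ have entries $g_{l(i)t}-\mu_{l(i)}$, and let $\pi_l\le2/k$ be the share of units in cluster $l$. Then $z_t=\tilde g_{t-1}+\sigma v_{t-1}$ and $\varepsilon_t=\tilde g_t+\sigma v_t-\beta z_t$, so that
\begin{equation}\label{eq:S}
S_t=\ip{\tilde g_{t-1}}{\tilde g_t}+\sigma r_t-\beta\|z_t\|_n^2,\qquad
r_t\coloneqq\ip{\tilde g_{t-1}}{v_t}+\ip{\tilde g_t}{v_{t-1}}+\sigma\ip{v_{t-1}}{v_t}.
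\end{equation}
Because $g_{l,t-1}g_{lt}=0$,
\begin{equation}\label{eq:gg}
\ip{\tilde g_{t-1}}{\tilde g_t}=\mu^2-\sum_l\pi_l\mu_l(g_{l,t-1}+g_{lt}),\qquad
\sum_l\pi_l\mu_lg_{lt}=2d_t\sum_l\pi_l\mu_l\eta_{lt}+4d_t\mu^2 .
\end{equation}
Together with \eqref{eq:v}, this gives
\begin{equation}\label{eq:S6}
(\E S_t^6)^{1/6}\lesssim\mu/\sqrt k+\mu^2+1/\sqrt N,
\end{equation}
which is $O(1/\sqrt N)$ by \eqref{eq:mu}. Similarly, $\var\ip a{\tilde g_t}\lesssim\|a\|_n^2(1/k+\mu^2)$. As $K\le k\le N$, Assumption \ref{a2}(ii) follows. The terms $\ip{v_{t-1}}{v_t}$ have variance at least $1/N$, and they are uncorrelated with each other and with all other terms in \eqref{eq:S} at all lags. Hence $\varOmega\ge1$.

The data are a function of $\gamma$, $v$, and the variables $\eta_{lt}+2\mu_l$ for $0\le t\le m$. Only the last have different laws under the two priors. For an equal mixture of $N(a,I)$ and $N(-a,I)$, the $\chi^2$ divergence from $N(0,I)$ is $\cosh(a'a)-1$. By independence across clusters,
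$$
1+\chi^2\le\cosh\big(4\mu^2(m+1)\big)^k\le\exp(32k\mu^4m^2)=e^{1/2}<2 .
$$

\paragraph{The second term when $K_*\ge m$.}
Here $K_*=\max\{K,m\}$. Let $k+1$ be the largest power of two not exceeding $\max\{K,4m\}$. Then $k+1\ge2m$, $k\le N$, and $K_*/4\le k\le4K_*$. Delete the column of ones from the Sylvester--Hadamard matrix of order $k+1$. The rows $a_0,\dots,a_k\in\{-1,1\}^k$ satisfy
$$
\textstyle\sum_ja_j=0,\qquad\sum_ja_ja_j'=(k+1)I,\qquad a_j'a_l=-1\quad(j\ne l).
$$
Form $k$ clusters of $\lfloor n/k\rfloor$ identical units, and set all variables of the remaining units to zero. At the cluster level, draw $x_t$ uniformly from $\{a_0,\dots,a_k\}$ and $\eta_t$ from $N(0,I_k)$, all independently, and put
$$
\varepsilon_t=(I-x_tx_t'/k)\,\eta_t .
$$
Then $\E(\varepsilon_t|x_t)=0$, $S_t=0$, and the eigenvalues in Assumption \ref{a2}(ii) are at most $n/k$. Under both priors, the vector $\alpha$ of cluster intercepts is $N(0,I_k)$. The slopes are $0$ and $\delta$.

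Condition on $x_1,\dots,x_m$, whose law is the same under both priors. Suppose that they take $s\le m$ distinct values, and let $\Delta$ be $-\delta k/(k+1-s)$ times the sum of those values. Each $x_t$ has inner product $k+1-s$ with that sum. Therefore
$$
x_t'(\delta x_t+\Delta)=0,\qquad
\|\delta x_t+\Delta\|^2\le\|\Delta\|^2=\frac{\delta^2k^2s}{k+1-s}\le2\delta^2km .
$$
When the slope is $\delta$, we can thus write
$$
y_t=(\alpha-\Delta)+(I-x_tx_t'/k)(\eta_t+\delta x_t+\Delta).
$$
This is the model with slope zero after a shift in the mean of the standard normal vector $(\alpha,\eta_1,\dots,\eta_m)$. The Kullback--Leibler divergence is at most $(m+1)\|\Delta\|^2/2\le2\delta^2km^2$. We may take $\delta=1/(2m\sqrt k)\gtrsim1/(m\sqrt{K_*})$.

Finally, to make $\varOmega$ positive, split each cluster into $\lfloor N/k\rfloor$ nearly equal groups. Add to the errors an independent standard normal variable for each group and period. This cannot increase the divergence. The groups number at most $N$, contain at most $4n/N$ units each, and cover at least half of the units. So the $S_t$ are now independent and normal with variance between $1/(4N)$ and $4/N$, and the eigenvalues grow by at most $4n/N$. \qed

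\subsection*{Proof of Theorem \ref{t2}}
We argue along an arbitrary sequence of distributions in $\mathcal P$, which gives uniformity. Until the last step, $b$ is non-random with $|b-\beta|\le1$. By Jensen's inequality, $\E\exp(\|\xi_t\|^2/C)\le2$ for some $C$. Let $\varGamma\coloneqq\var(\xi_t)$ and $\varLambda\coloneqq\var(w_j)$. Then $\tr\,\varGamma\lesssim1$ and, since $\kappa$ is summable,
\begin{equation}\label{eq:lr}
\varLambda\preceq C\varGamma/m .
\end{equation}
If a random matrix $H$ is determined by the segments before $I_j$, then the definition of $\kappa$, applied to each entry, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dec}
|\E(w_j'Hw_j)-\E\,\tr(H\varLambda)|\le\kappa(\ell)\big(\E\|H\|_F^2\;\E\|w_j\|^4\big)^{1/2}.
\end{equation}
The right-hand side is exponentially small in $m$ whenever $\E\|H\|_F^2$ grows at most polynomially.

We first prove two lemmas.

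\begin{lemma}\label{l1}
If $\log^4m/m\le\lambda\le1$, then $\varGamma\preceq5\lambda D^4$ with probability tending to one.
\end{lemma}

\begin{proof}
We use Theorem 1.2 of \citet{Tropp2011}: if $Z_j$ are symmetric $d\times d$ martingale differences with eigenvalues at most $R$, then
$$
\PP\Big(\lambda_{\max}\big(\textstyle\sum_jZ_j\big)\ge u,\ \big\|\sum_j\E_{j-1}(Z_j^2)\big\|\le v\Big)\le d\exp\Big(-\dfrac{u^2/2}{v+Ru/3}\Big).
$$
Let $L\coloneqq\lceil C_1\log m\rceil$ for a large constant $C_1$. Put $W\coloneqq(\varGamma+\lambda I)^{-1/2}$ and $Y_t\coloneqq W\xi_t\xi_t'W\,1\{\|\xi_t\|^2\le L\}$. Then $0\preceq Y_t\preceq RI$ with $R\coloneqq L/\lambda$, and $\E(Y_t)\preceq I$. The exponential moment of $\|\xi_t\|^2$ gives $\|\E(Y_t)-W\varGamma W\|=o(1)$.

Let $\tilde Y_t$ be the expectation of $Y_t$ given the past up to $t-L$. Then $\E\|\tilde Y_t-\E(Y_t)\|_F\le\kappa(L)R=o(1/m)$. Hence, with probability tending to one, $\|\tilde Y_t-\E(Y_t)\|\le1/8$ for all $t\in I_0$.

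Split $I_0$ into $L$ arithmetic progressions with step $L$. On a progression with $\ell'$ terms, the $\tilde Y_t-Y_t$ are martingale differences with eigenvalues at most $R$. Their conditional second moments are at most $R\tilde Y_t$. Apply the inequality with $u=\ell'/4$ and $v=2R\ell'$. Since $\ell'/R\gtrsim m\lambda/L^2\gtrsim\log^2m$, while $\log(2nL)\lesssim\log m$, the sum of the resulting bounds over all progressions tends to zero. Thus, with probability tending to one,
$$
W(\hat\varGamma+w_0w_0')W\succeq\frac1\ell\sum_{t\in I_0}Y_t\succeq W\varGamma W-\frac12I .
$$
This rearranges to $\varGamma\preceq2\hat\varGamma+2w_0w_0'+\lambda I$. The result follows because $\|w_0\|^2=O_P(1/m)=o_P(\lambda)$, and both $\hat\varGamma$ and $\lambda I$ are at most $\lambda D^4$.
\end{proof}

\begin{lemma}\label{l2}
If $\log^4m/m\le\lambda\le1$ and $\var(\tau_t)\lesssim\lambda^{3/2}/m$, then $\hat\theta-\theta=O_P(\sqrt\lambda/m)$.
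\end{lemma}

\begin{proof}
By \eqref{eq:R}, $u_j=PJw_j+e$, where
$$
e\coloneqq-\frac1{2\ell}(P\hat\varGamma)^+\sum_{t\in I_0}(X_t-\bar X_{(0)})(\tau_t-\theta),\qquad
e'\hat\varGamma e\le\frac1{4\ell}\sum_{t\in I_0}(\tau_t-\theta)^2 .
$$
The inequality holds because a least-squares projection does not increase length. Put $M\coloneqq J-JFJ$. Expanding the definition of $\hat\theta$ gives
$$
\hat\theta-\theta=(\bar\tau_{(3)}-\theta)+E_{12}-E_{13}-E_{23},\qquad
E_{ij}\coloneqq w_i'Mw_j-e'FJ(w_i+w_j)-e'Fe .
$$
The first term is $O_P(\lambda^{3/4}/m)$. For the others, consider the event
$$
\mathcal E\coloneqq\{\varGamma\preceq5\lambda D^4,\ \ \tr\,\hat\varGamma\le C_2,\ \ e'\hat\varGamma e\le C_2\lambda^{3/2}/m\}.
$$
By Lemma \ref{l1} and Markov's inequality, its limiting probability can be made arbitrarily close to one by taking $C_2$ large. The event $\mathcal E$ and the quantities $M$, $F$, and $e$ are determined by $I_0$. We derive deterministic bounds on $\mathcal E$.

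Let $B_0\coloneqq(I+A^2)^{-1}$ and $B_1\coloneqq AB_0$. The matrices $B_0$, $B_1$, and $AB_1$ have norm at most one, and
$$
F=DB_1D=PFP,\qquad PJP=D^{-1}AD^{-1},\qquad A-AB_1A=B_1,\qquad I-AB_1=B_0 .
$$
Put $L_0\coloneqq P^\perp$, $L_1\coloneqq D^{-1}P$, and $L_2\coloneqq DPJP^\perp$. Computing the blocks of $M$ and of $JFe$ with respect to $P$ and $P^\perp$, we obtain
\begin{align}
M&=L_0'JL_0+L_1'B_1L_1+L_1'B_0L_2+L_2'B_0L_1-L_2'B_1L_2,\label{eq:M}\\
JFe&=L_1'AB_1De+L_2'B_1De.\label{eq:JFe}
\end{align}
Let $H_a\coloneqq L_a\varGamma L_a'$. On $\mathcal E$ we have $H_0\preceq5\lambda P^\perp$, so $\|H_0\|_F^2\le5\lambda\,\tr\,\varGamma$. Further, $H_1\preceq5\lambda D^2P$ and $H_2=DPJH_0JPD\preceq5\lambda D^2P$, while $\|\lambda D^2P\|_F^2=\lambda\,\tr(P\hat\varGamma)$. Therefore
$$
\|H_a\|_F\lesssim\sqrt\lambda,\qquad a=0,1,2 .
$$
For any $Y$ with $\|Y\|\le1$,
$$\|\varGamma^{1/2}L_a'YL_{a'}\varGamma^{1/2}\|_F^2=\tr(Y'H_aYH_{a'})\le\|H_a\|_F\|H_{a'}\|_F\lesssim\lambda .$$
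Also, $D\succeq I$ and $e=Pe$ imply $\|De\|^2\le\|D^2e\|^2=e'\hat\varGamma e/\lambda\lesssim\sqrt\lambda/m$. From \eqref{eq:M} and \eqref{eq:JFe} we conclude that, on $\mathcal E$,
\begin{equation}\label{eq:three}
\|\varGamma^{1/2}M\varGamma^{1/2}\|_F^2\lesssim\lambda,\qquad
\|\varGamma^{1/2}JFe\|^2\lesssim\frac\lambda m,\qquad
|e'Fe|\lesssim\frac{\sqrt\lambda}m .
\end{equation}

On $\mathcal E$, both $\|M\|$ and $\|Fe\|$ are $O(\sqrt m)$. For $1\le i<j$, apply \eqref{eq:dec} first to $w_j$ with $H=Mw_iw_i'M1_{\mathcal E}$, and then to $w_i$ with $H=M\varLambda M1_{\mathcal E}$. By \eqref{eq:lr} and \eqref{eq:three},
$$
\E\big((w_i'Mw_j)^21_{\mathcal E}\big)=\E\big(\tr(M\varLambda M\varLambda)1_{\mathcal E}\big)+o(m^{-3})\lesssim\lambda/m^2 .
$$
One application with $H=JFee'FJ1_{\mathcal E}$ likewise gives $\E((e'FJw_j)^21_{\mathcal E})\lesssim\lambda/m^2$. Hence each $E_{ij}$ is $O_P(\sqrt\lambda/m)$.
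\end{proof}

\paragraph{Proof of Theorem \ref{t2}.}
Suppose first that $K_\circ=K$. The denominator of $\tilde\beta$, divided by $\ell$, is $\varSigma+o_P(1)$. So
$$
(\varSigma+o_P(1))(\tilde\beta-\beta)=\bar S_{(3)}-\ip{\bar z_{(1)}}{\bar\varepsilon_{(3)}}-\ip{\bar z_{(3)}}{\bar\varepsilon_{(2)}}+\ip{\bar z_{(1)}}{\bar\varepsilon_{(2)}}.
$$
The first term is $O_P(1/\sqrt{Nm})$. Take $b=\beta$, so that $\|\varGamma\|\lesssim1/K$. Each remaining term has the form $w_i'Yw_j$, with $i<j$ and $Y$ non-random of norm one. By \eqref{eq:lr} and \eqref{eq:dec}, its second moment is at most $\|\varLambda\|\,\tr\,\varLambda+C\kappa(\ell)\lesssim1/(Km^2)$, as required.

Now suppose that $K_\circ>K$. Then $N>m$ and $1/N\le\lambda_2^{3/2}/m$. By \eqref{eq:tau}, $\var(\tau_t)\lesssim1/N+(\beta-b)^2$. Moreover,
$$
\mathcal U_\lambda(b)-\beta=\frac{\hat\theta-\theta}{2\hat\varSigma}+(\beta-b)\frac{\varSigma-\hat\varSigma}{\hat\varSigma},\qquad\hat\varSigma-\varSigma=O_P(m^{-1/2}).
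$$
For $\lambda\in[\lambda_2,1]$ and non-random $b$, Lemma \ref{l2} therefore gives
\begin{equation}\label{eq:step}
\mathcal U_\lambda(b)-\beta=O_P(\sqrt\lambda/m)\quad\text{whenever}\quad(\beta-b)^2\lesssim\min\{m^{-2},\lambda^{3/2}/m\}.
\end{equation}
By \eqref{eq:wg}, $\hat\beta-\beta=O_P(1/m)$. With probability arbitrarily close to one, $b_1$ is thus one of a bounded number of non-random points within $O(1/m)$ of $\beta$. Since $\lambda_1^{3/2}\ge1/m$, \eqref{eq:step} applies to each of them, and a union bound gives $b_2-\beta=O_P(\sqrt{\lambda_1}/m)$. The same argument applies to $b_2$, because $\lambda_2\ge1/m$ implies $\lambda_1\le\sqrt{\lambda_2}\le m\lambda_2^{3/2}$. Hence $\check\beta-\beta=O_P(\sqrt{\lambda_2}/m)$. \qed

\subsection*{Proof of Theorem \ref{t3}}
Let $T_0\coloneqq\varSigma\sqrt{Nm}(\hat\beta-\beta)$. Let $T_1,\dots,T_B$ be conditionally independent draws of $\varSigma\sqrt{Nm}(\hat\beta^*-\hat\beta)$. Put $U^0\coloneqq\sqrt m(\sqrt N\bar S,\bar z,\bar\varepsilon)$. For a vector $u=(u_S,u_z,u_\varepsilon)$ partitioned in the same way, put $\varPsi(u)\coloneqq u_S-\sqrt c\,\ip{u_z}{u_\varepsilon}$. Let $G^0,\dots,G^B$ be independent centered normal vectors with the covariance matrix of $U^0$, and define
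$$
\tilde T_0\coloneqq\varPsi(G^0),\qquad\tilde T_j\coloneqq\varPsi(G^0+G^j)-\varPsi(G^0).
$$

\begin{lemma}\label{l3}
Under Assumptions \ref{a1} and \ref{a4}, for any fixed $B$ and any bounded Lipschitz function $\phi$,
$$\E\phi(T_0,\dots,T_B)-\E\phi(\tilde T_0,\dots,\tilde T_B)\to0 .$$
\end{lemma}

\begin{proof}
We begin with one coordinate. Let $f_t$ be a scalar function of $(x_t,\varepsilon_t)$, possibly changing with $m$, with mean zero and bounded sixth moment. Let $\omega_s\coloneqq\var(\sum_{t\le s}f_t)/s$. Geometric mixing gives $\omega_s-\omega_m=O(1/s)$ for $s\le m$. We also have
$$
\E\Big(\sum_{t\le s}f_t\Big)^4\lesssim s^2,\qquad\E(\E^*\bar f^*)^4\lesssim m^{-2},\qquad\E(\bar f-\E^*\bar f^*)^2\lesssim q/m^2 .
$$
The first bound follows from Corollary 3 of \citet{Hansen1991}, and all three are given in Lemma A.2 of \citet{HJ2025}.

Split the sample into blocks of length $\lfloor m^{1/2}\rfloor$ separated by gaps of length $\lfloor m^{1/4}\rfloor$. The gaps and the leftover periods contribute $o_P(1)$ to $\sqrt m\bar f$. The characteristic function of the sum over blocks factorizes up to $O(m\kappa(\lfloor m^{1/4}\rfloor))$. By Lyapunov's theorem, the characteristic function of $\sqrt m\bar f$ differs from that of $N(0,\omega_m)$ by $o(1)$.

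For the bootstrap, let $W$ be $q^{-1/2}$ times the sum of $f_t$ over a randomly drawn block. Then $\E^*W=o_P(1)$ and $\E(\E^*W^4)\lesssim1$. Further, $\E^*W^2$ averages $m-q+1$ variables with mean $\omega_q$ and bounded variance, whose correlation at lag $s>q$ is at most $\kappa(s-q)$. Hence $\E^*W^2=\omega_q+O_P(\sqrt{q/m})$. Up to $o_P(1)$, $\sqrt m(\bar f^*-\bar f)$ is the normalized sum of $p$ conditionally independent copies of $W-\E^*W$. Its conditional characteristic function therefore differs from that of $N(0,\omega_m)$ by $o_P(1)$. Its unconditional fourth moment is bounded, by the displayed inequalities.

Let $U^j$ be the analogue of $U^0$ in the $j$th bootstrap sample, minus $U^0$. By the Cram\'er--Wold device and conditional independence, any fixed number of coordinates of $(U^0,\dots,U^B)$ have the same subsequential limit laws as the corresponding coordinates of $(G^0,\dots,G^B)$. All coordinates have uniformly bounded fourth moments. Taking $f_t=\|z_t\|_n^2-\varSigma$ shows that $\hat\varSigma$ and its bootstrap analogue are $\varSigma+o_P(1)$. Applying \eqref{eq:wg} to the original sample and to the bootstrap samples then gives
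$$
T_0=\varPsi(U^0)+o_P(1),\qquad T_j=\varPsi(U^0+U^j)-\varPsi(U^0)+o_P(1).
$$

It remains to reduce the dimension, for which we use Maurey's sampling argument \citep{Pisier1981}. Replace the average over $n$ units in $\varPsi$ by an average over $d$ units drawn independently and uniformly. By the fourth-moment bounds, the mean squared changes in the $2(B+1)$ statistics built from the $U^j$ and the $G^j$ sum to at most $C/d$, on average over the draw. The same bound thus holds for some non-random choice of $d$ units. For that choice, the statistics are fixed polynomials in a fixed number of coordinates. The difference in the lemma therefore has limit superior at most $C/\sqrt d$ in absolute value. Let $d\to\infty$.
\end{proof}

\paragraph{Proof of Theorem \ref{t3}.}
By Isserlis' formula, $\ip{G^j_z}{G^j_\varepsilon}$ has variance $V$. For $j\ge1$,
$$
\tilde T_j=G_S^j-\sqrt c\,\ip{G_z^j}{G_\varepsilon^j}-\sqrt c\,\big(\ip{G_z^0}{G_\varepsilon^j}+\ip{G_z^j}{G_\varepsilon^0}\big).
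$$
The three terms are uncorrelated, and the sum in parentheses has mean zero and variance $2V$. Thus
$$
\var(\tilde T_0)=\varOmega+cV,\qquad\var(\tilde T_1)=\varOmega+3cV .
$$

If the bootstrap is consistent, the unconditional distribution functions of $T_0$ and $T_1$ differ by $o(1)$. By Lemma \ref{l3}, $\tilde T_0$ and $\tilde T_1$ have the same limit law along any subsequence on which they converge. Their fourth moments are bounded, so their variances have the same limit. Hence $cV\to0$.

Conversely, let $cV\to0$, and consider any subsequence on which the bounded sequence $\E\ip{G_z^0}{G_\varepsilon^0}$ converges. By Lemma \ref{l3}, $(T_0,T_1,T_2)$ converges to three independent variables with a common non-degenerate normal distribution function $F_0$. Then $\PP^*(T_1\le a)$ has mean tending to $F_0(a)$. Its second moment is $\PP(T_1\le a,T_2\le a)$, which tends to $F_0(a)^2$. It thus converges in probability to $F_0(a)$, and P\'olya's argument makes the convergence uniform in $a$.

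Finally, both $\tr(\var(\bar z)\var(\bar\varepsilon))$ and $\|\cov(\bar z,\bar\varepsilon)\|_F^2$ are at most $\|\var(\bar z)\|\,\tr\,\var(\bar\varepsilon)$. Under Assumption \ref{a2}(ii), this is $O(n^2/(Km^2))$ by \eqref{eq:lr}. Hence $V=O(1/K)$. \qed

\subsection*{Proof of Theorem \ref{t4}}
Assumption \ref{a1} holds as in the proof of Theorem \ref{t1}, the sixth-moment bound follows from \eqref{eq:S6}, and $\varSigma\to1+\sigma^2$. Put
$$\zeta\coloneqq\frac1{\sqrt m}\sum_{t=1}^m(g_{1t}-\mu_1),\qquad \varrho\coloneqq\sqrt{Nm}\,\bar r,\qquad\nu\coloneqq\sqrt m\,\bar v .$$
The variables $\zeta$ and $\varrho$ and the $N$ distinct entries of $\nu$ are mutually uncorrelated. Their variances tend to $1$, $2+\sigma^2$, and $1$, respectively. Since $\beta=O(1/m)$, centering the terms in \eqref{eq:S} and using \eqref{eq:gg} gives
$$
U_S^0=-2h\sqrt c\,\zeta+\sigma\varrho+o(1),\qquad U_z^0=\zeta\mathbf 1+\sigma\nu+o(1),\qquad U_\varepsilon^0=\zeta\mathbf 1+\sigma\nu+o(1).
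$$
The remainders vanish in mean square, with the norm $\|\cdot\|_n$ for vectors. In particular, $\varOmega\to4ch^2+\sigma^2(2+\sigma^2)$, so Assumption \ref{a4} holds.

These statements involve only second moments, so they also describe the $G^j$. As $N\to\infty$, the law of large numbers applies to averages over the groups. By Lemma \ref{l3}, $(T_0,\dots,T_B)$ converges in law to
\begin{align*}
T_0^\infty&=\sigma W_0-\sqrt c\,\big(\sigma^2+X^2-h^2\big),\\
T_j^\infty&=\sigma W_j-\sqrt c\,\big(\sigma^2+(X+Z_j)^2-X^2\big),\qquad1\le j\le B,
\end{align*}
where $X\sim N(h,1)$, $Z_j\sim N(0,1)$, and $W_j\sim N(0,2+\sigma^2)$ are independent.

For Part (i), let $h=1$. If the interval covers $\beta$, then $\PP^*(T_1\ge T_0)\ge1-\alpha$. Hence
$$
(1-\alpha^B)\,\PP(\hat\beta-\hat Q_\alpha\le\beta)\le\PP\Big(\max_{1\le j\le B}T_j\ge T_0\Big).
$$
By the portmanteau theorem, and because $(X+Z_j)^2\ge0$, the limit superior of the right-hand side is at most
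$$
\PP\Big(2X^2-1+\frac\sigma{\sqrt c}\max_{1\le j\le B}(W_j-W_0)\ge0\Big).
$$
As $\sigma\to0$ this tends to
$$
\PP(X^2\ge1/2)=1-\varPhi(-1+1/\sqrt2)+\varPhi(-1-1/\sqrt2)<0.66,
$$
where $\varPhi$ is the standard normal distribution function. Choose $B$ such that $1-\alpha^B>0.99$, and then choose $\sigma$ small enough. The coverage then has limit superior below $0.66/0.99=2/3$.

For Part (ii), the limit $T_0^\infty$ has a continuous distribution with variance $\sigma^2(2+\sigma^2)+c(2+4h^2)$. Its law therefore differs between $h=0$ and $h=1$. The two designs differ only by a shift of $2/\sqrt m$ in the means of $m+1$ independent standard normal latent variables, so they are contiguous. An estimator that converges in probability to the limit distribution for $h=0$ under the first design also converges to it under the second, where it is then inconsistent. \qed

\end{document}
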